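# WHEN IS THE TRAINING TIME OF A DEEP LINEAR RESNET INDEPENDENT OF DEPTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can gradient descent train a deep linear residual network from an arbitrary initial loss in a number of steps that does not grow with depth? The spectral-balance theorem of Anonymous (2026) gives an invariant basin and a linear rate, but only for small initial loss. We remove this restriction for every full-rank target whenever the hidden width exceeds the output dimension or the rank of the inputs. After an arbitrarily small random perturbation of any point of any spectral-balance basin, gradient descent converges linearly with high probability at all large depths $L$. The normalized step size and the rate do not depend on $L$. The result also covers the standard initialization $I+\varepsilon N_\ell/\sqrt L$ with independent Gaussian matrices, at every scale $\varepsilon$. The proof shows that a failing infinite-depth trajectory must escape along an almost shortest path, and that such an escape is unstable. We also prove a deterministic guarantee at all depths, with a sharp loss threshold and no balance condition.

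## 1 INTRODUCTION

A linear residual network of depth $L$ and width $m$ computes $BP(F)AX$, where

$$P(F)=F_L\cdots F_1,\qquad F_\ell=I+W_\ell\in\mathbb R^{m\times m}.$$

The maps $A$ and $B$ are fixed. Gradient descent (GD) trains the factors with step $\eta_0/L$.

Anonymous (2026, Theorems 5.2 and 6.1) proves that GD started in a spectral-balance basin stays in a larger basin and converges linearly. The margin between the basins must exceed $C_{\rm rad}\sqrt{\mathcal E_0}$, where $\mathcal E_0$ is the initial excess loss, and $C_{\rm rad}$ grows exponentially with the outer radius. For nonnegative radii, this forces $\mathcal E_0<\alpha^4/(8e^2\beta^2)$ however the outer basin is chosen. Here $\alpha,\beta$ are that paper's conditioning constants. We ask what happens at larger losses.

**One spare dimension suffices.** Let $k$ be the number of outputs and $d=\operatorname{rank}X$. Suppose that $m>\min(k,d)$ and that the least-squares target has full rank. We prove that, with probability at least $1-\delta$,

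$$\mathcal E_t\le(1-\eta_0/K)^t\,\mathcal E_0,\qquad \|F_\ell^{(t)}-F_\ell^{(0)}\|_F\le K/L$$

for all $\eta_0\le1/K$. This holds for every $L\ge K$, with no condition on $\mathcal E_0$. Thus $K^2\log(\mathcal E_0/\epsilon)$ steps reach accuracy $\epsilon$, regardless of depth.

**Saddles at infinity.** At infinite depth every critical point is a global minimizer. Training can still fail, because the weights can diverge while the predictor approaches a low-rank saddle. The stable-manifold theorem does not apply to such trajectories. We show that they have length at most $\sqrt q\log t+O(1)$ at time $t$, where $q$ is the missing rank. They must also shrink $q$ singular values to about $1/t$, which uses almost all of this length. This rigidity produces a persistent unstable direction.

**Contributions.** We prove:

1. a deterministic, depth-uniform guarantee up to the loss of the lowest saddle (Theorem 4.2);
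2. almost-sure convergence at infinite depth, including for weights as rough as white noise (Theorem 5.4);
3. depth-uniform linear convergence and basin invariance at arbitrary initial loss (Theorem 6.1, the main result).

## 2 Related Work

**Guarantees at small loss.** Bartlett et al. (2018) study identity initialization with targets that are near the identity or positive definite. Arora et al. (2019) assume approximate balance and a deficiency margin. Theorem 4.2 uses their margin but drops balance. Zou et al. (2020), Barboni et al. (2022), Sander et al. (2022) and Anonymous (2026) require the initial loss to be small relative to the conditioning of the model. Marion and Chizat (2024) prove convergence of gradient flow from the Gaussian residual initialization, for large width and small initial loss. In their single-output model, Theorem 6.1 applies to GD at every width $m\ge2$ and every initial loss.

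**Nonlocal guarantees.** Bah et al. (2022) and Nguegnang et al. (2024) prove that almost every trajectory at fixed depth reaches a minimizer among predictors of some rank, with no rate. Wu et al. (2019) reach any target in $O(L^3\log(1/\epsilon))$ steps from a special initialization with a zero last layer. Zhang and Peyré (2026) give global linear rates at depth two. Shamir (2019) shows that scalar networks can need exponentially many steps in $L$.

**Infinite depth.** Gassiat and Suciu (2024) study gradient flows on control space with rough initial data and identify escape to infinity as the main obstacle. They prove convergence for elliptic systems, and for step-two nilpotent systems with Brownian initial data. We borrow two ideas from them: a gradient inequality whose constant decays like $1/(1+\|U\|)$, which they relate to work of Sussmann and Chitour, and the passage from infinite to large finite depth. In our problem this inequality degenerates at low-rank predictors, and Section 5 addresses that case.

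The infinite-depth imbalance appears in Marcotte et al. (2026) and Pfaff and Uhlenbeck (2026). Our cone argument is a nonautonomous relative of strict-saddle avoidance (Lee et al., 2019). It uses the classical Rayleigh-quotient computation from the Agmon–Nirenberg log-convexity method.

## 3 Setup and Spectral-Balance Geometry

**Model and objective.** As in Anonymous (2026), the loss is $\frac12\|BP(F)AX-Y\|_F^2$, where $A$ has full column rank and $B\in\mathbb R^{k\times m}$ has full row rank. Let $X=U_X\Sigma_XV_X^\top$ be a compact singular value decomposition of rank $d\ge1$. Replace $A$ by $AU_X\Sigma_X$ and $Y$ by $YV_X$. The excess over the least-squares value becomes

$$\mathcal E=\tfrac12|M-Y|^2,\qquad M=BPA\in\mathbb R^{k\times d}.$$

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. Outside Section 7, **we assume that this reduced target has full rank**:

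$$\sigma:=\sigma_{\min(k,d)}(Y)>0.$$

Repeated singular values are allowed.

Put $E=B^\top(M-Y)A^\top$, $Q_\ell=F_L\cdots F_{\ell+1}$ and $R_\ell=F_{\ell-1}\cdots F_1$. The update is

$$F_\ell^{(t+1)}=F_\ell^{(t)}-\frac{\eta_0}{L}G_\ell^{(t)},\qquad G_\ell=Q_\ell^\top ER_\ell^\top .$$

For $K\ge1$, call $F^{(0)}$ **$K$-trainable** if, for all $0<\eta_0\le1/K$, all $t\ge0$ and all $\ell$,

$$\mathcal E_t\le(1-\eta_0/K)^t\mathcal E_0,\qquad |F_\ell^{(t)}-F_\ell^{(0)}|\le K/L. \tag{1}$$

This property persists when $K$ increases.

**The basin.** We use the geometry of Anonymous (2026). Write $F_\ell=C_\ell e^{Z_\ell}C_{\ell-1}^\top$, with $C_0=I$, $C_\ell$ orthogonal and $Z_\ell$ symmetric. Set

$$r_-=\sum_\ell\log\sigma_{\min}(F_\ell),\qquad r_+=\sum_\ell\log\|F_\ell\|_2,\qquad \Theta_{\rm sh}=L\sum_{\ell<L}\|Z_{\ell+1}-Z_\ell\|_2 .$$

The basin is $\mathcal B(\rho_-,\rho_+,\theta)=\{r_-\ge-\rho_-,\ r_+\le\rho_+,\ \Theta_{\rm sh}\le\theta\}$.

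**Random initialization.** Let $N_\ell$ and $\Xi_j$ be independent $m\times m$ matrices with independent standard Gaussian entries. Define the smooth random function

$$\Xi(s)=\sum_{j\ge0}2^{-j}\Xi_j\cos(\pi js).$$

Given a center $F$ and a scale $\varepsilon>0$, we consider two models:

$$F_\ell^{(0)}=F_\ell+\frac{\varepsilon}{L}\,C_\ell\,\Xi(\ell/L)\,C_{\ell-1}^\top, \tag{S}$$

$$F_\ell^{(0)}=F_\ell+\frac{\varepsilon}{\sqrt L}\,N_\ell. \tag{G}$$

Model (S) perturbs on the scale of the basin. Model (G) with $F_\ell=I$ is the usual Gaussian residual initialization.

## 4 Gradient Transmission

Call $F^{(0)}$ **$\kappa$-conditioned** if every consecutive product $F_j^{(0)}\cdots F_i^{(0)}$ and its inverse have operator norm at most $\kappa$. Write

$$F=F^{(0)}+\Delta/L,\qquad \|\Delta\|^2=\frac1L\sum_\ell|\Delta_\ell|^2 .$$

In this norm the gradient is $G=(G_\ell)$, and GD reads $\Delta\leftarrow\Delta-\eta_0G$.

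Bounding all layer gradients at once loses a factor exponential in $\|\Delta\|$. Using only the layers near the input loses a linear factor.

**Lemma 4.1 (Transmission through the first layers).** *Let $k\le d$, and let $F^{(0)}$ be $\kappa$-conditioned. For every $\Delta$,*

$$\|G\|\ge c_0\,\frac{\sigma_k(M)\,|M-Y|}{1+\|\Delta\|},\qquad c_0=\frac{\sigma_{\min}(A)}{20\kappa^5\|A\|_2}.$$

**Theorem 4.2 (Convergence below the lowest saddle).** *For $\kappa\ge1$ and $0<\gamma<1$ there is $K=K(A,B,Y,\kappa,\gamma)$ with the following property. At every depth, every $\kappa$-conditioned initialization with $\sqrt{2\mathcal E_0}\le(1-\gamma)\sigma$ is $K$-trainable.*

No basin coordinate needs to be bounded. For example, the factors $\operatorname{diag}(2,\frac12)^{(-1)^\ell}$ are $2$-conditioned, although $r_+\asymp L$ and $\Theta_{\rm sh}\asymp L^2$. The proofs are in Appendix A.

## 5 Instability of Escape to Infinity

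Throughout this section and Appendices B and C, assume $k\le d$ and $k<m$. Transposing the network and reversing its layers exchanges $k$ and $d$ and preserves the law of $\Xi$. Theorem 5.4 therefore holds whenever $m>\min(k,d)$.

**The infinite-depth model.** A *background* is a path $R:[0,1]\to GL(m)$ with $R(0)=I$ that is Hölder continuous with exponent $3/7$. It represents the initial partial products, and the exponent admits Brownian paths.

For $U\in\mathcal H=L^2([0,1];\mathbb R^{m\times m})$, with norm $\|\cdot\|$, solve $\Psi'=R^{-1}UR\,\Psi$ with $\Psi(0)=I$. Set

$$\Phi_U(s,0)=R(s)\Psi(s),\qquad \Phi_U(s,s')=\Phi_U(s,0)\Phi_U(s',0)^{-1},\qquad P=\Phi_U(1,0).$$

Define $M$, $E$ and $\mathcal E$ from $P$ as before. Variation of constants shows that $P$ is smooth in $U$, with

$$DP[w]=\int_0^1\Phi(1,s)w(s)\Phi(s,0)\,ds,\qquad \|D^jP\|\le\sup_{s'\le s}\|\Phi(s,s')\|_2^{\,j+1}. \tag{2}$$

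The gradient of $\mathcal E$ is $G(s)=\Phi(1,s)^\top E\,\Phi(s,0)^\top$.

The flow $\dot U_t=-G(U_t)$ exists for all $t\ge0$, since its length up to time $t$ is at most $\sqrt{t\mathcal E(U_0)}$. Call a trajectory **stalled** if $\mathcal E_\infty:=\lim_t\mathcal E(U_t)>0$. Write

$$f=\mathcal E-\mathcal E_\infty,\qquad g=\|G\|,$$

and let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $P$.

**Critical predictors.** Let $\mathcal C$ be the set of matrices $JY$, where $J$ is an orthogonal projection commuting with $YY^\top$. The *corank* of $JY$ is $k-\operatorname{rank}J$. The set $\mathcal C$ has finitely many compact components, and loss and corank are constant on each.

**Lemma 5.1 (Gradient inequalities).** *On each sublevel set of $\mathcal E$,*

$$|P^\top E|+|EP^\top|+\operatorname{dist}(M,\mathcal C)\le C(1+\|U\|)\,g. \tag{3}$$

*Moreover, for each $M_*\in\mathcal C$ of corank $q$,*

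$$\mathcal E-\tfrac12|M_*-Y|^2\le\sqrt q\,g+C|M-M_*|^{1+1/k}. \tag{4}$$

The exact coefficient $\sqrt q$ makes the upper and lower bounds on the length of a stalled trajectory agree. This yields the following description.

**Proposition 5.2 (Geometry of a stalled trajectory).** *For every stalled trajectory there is $q\in\{1,\dots,k\}$ such that the following hold as $t\to\infty$.*

1. *We have $\|U_t\|=O(\log t)$, $f=O(1/t)$ and $g\le t^{-1/2+o(1)}$. The predictor approaches one component of $\mathcal C$, of corank $q$ and loss $\mathcal E_\infty$.*
2. *Uniformly on the unit ball about $U_t$, we have $\sup_{s'\le s}\|\Phi(s,s')\|_2\le t^{o(1)}$ and $\sigma_1\cdots\sigma_{m-q+1}\le t^{-1+o(1)}$.*
3. *At $U_t$, we have $\sigma_{m-q}\ge t^{-o(1)}$.*

**Persistent negative curvature.** The product retains $m-q$ directions, while the readout sees only $k-q$ of them. The remaining directions give negative curvature.

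**Proposition 5.3 (Spectral gap).** *Along a stalled trajectory, for all large $t$, the Hessian $\nabla^2\mathcal E(U_t)$ has spectrum below $-t^{-0.01}$ and no spectrum in $[-t^{-0.01},-t^{-0.03}]$.*

**Theorem 5.4 (Stalling has probability zero).** *For every background, every $U\in\mathcal H$ and every $\varepsilon>0$, the flow started at $U+\varepsilon\Xi$ satisfies $\mathcal E\to0$ almost surely.*

Appendix B proves Lemma 5.1 and Proposition 5.2. Appendix C proves the other two statements.

## 6 Global Linear Convergence

**Theorem 6.1 (Depth-uniform training at arbitrary initial loss).** *Suppose that the reduced target has full rank and that $m>\min(k,d)$. Fix $\rho_-,\rho_+,\theta\ge0$ and $\varepsilon,\delta>0$. There is $K$, depending only on these numbers and on $A,B,Y$, such that the following hold for every $L\ge K$ and every center $F\in\mathcal B(\rho_-,\rho_+,\theta)$.*

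1. *Under* (S), *with probability at least $1-\delta$, the initialization is $K$-trainable and*
$$F^{(t)}\in\mathcal B(K,K,K)\qquad\text{for all }t\ge0\text{ and }0<\eta_0\le1/K.$$
2. *Under* (G), *the initialization is $K$-trainable with probability at least $1-\delta$.*

Part 1 gives both conclusions of the spectral-balance theorem, invariance and a linear rate, with no condition relating the loss to the initial basin. Part 2 extends convergence to independent layers, for which $\Theta_{\rm sh}$ is of order $L^{3/2}$.

By Theorem 5.4, the limiting flow passes below the lowest saddle in finite time. GD tracks the flow until then, and Theorem 4.2 applies afterwards. Compactness makes the constant uniform over the basin. The details are in Appendix D.

## 7 Obstructions

**Proposition 7.1.** *Let $Y$ be arbitrary. Suppose that $F^{(0)}$ is $K$-trainable and that $\sigma_{\min}(F_\ell^{(0)})>K/L$ for all $\ell$.*

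1. *If $m=k=d$, then $\det M^{(0)}\det Y>0$.*
2. *If $m=\max(k,d)$, then $Y$ has full rank.*
3. *If $A=B^\top=e_1$ and $F_\ell^{(0)}=a^{1/L}I$ with $a>0$, then $Y>0$.*

*Proof.* By (1), a limit point of the iterates solves $BPA=Y$. Its factors are invertible and have their initial determinant signs. This proves parts 1 and 2. In part 3 the factors remain diagonal, and their diagonal entries remain positive. □

In both random models, as $L\to\infty$, the singular value hypothesis holds and the determinant signs equal those of the center, with probability tending to one. Part 1 therefore shows that **Theorem 6.1 holds for all full-rank targets exactly when $m>\min(k,d)$**. Part 2 shows that its rank hypothesis is necessary when $m=\max(k,d)$.

Part 3 with $Y=-1$ shows that the random perturbation cannot be omitted. In this example $\sqrt{2\mathcal E_0}=(1+a)\sigma$, so the threshold $\sigma$ in Theorem 4.2 cannot be replaced by a larger multiple of $\sigma$.

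## 8 Limitations and Conclusion

With one spare hidden dimension, a randomly initialized deep linear ResNet learns every full-rank target in a number of steps independent of depth. Neither small initial loss nor smoothness across layers is needed.

The constant in Theorem 6.1 comes from compactness, so its dependence on the data, $\varepsilon$ and $\delta$ is not explicit. That theorem also does not cover small depths, rank-deficient targets or the case $m=k=d$. At small loss, the spectral-balance theorem still applies in those cases and has explicit constants.

## A Proofs of the Deterministic Results

Let $\bar R_\ell=F_\ell^{(0)}\cdots F_1^{(0)}$. With larger indices on the left,

$$F_j\cdots F_i=\bar R_j\prod_{\ell=i}^{j}\Big(I+\tfrac1L\bar R_\ell^{-1}\Delta_\ell\bar R_{\ell-1}\Big)\,\bar R_{i-1}^{-1}. \tag{5}$$

Every consecutive product therefore has norm at most $\kappa^2e^{\kappa^2\|\Delta\|}$. On any fixed ball in $\Delta$, the Hessian of $\mathcal E$ is bounded and $|G_\ell|\le C\sqrt{\mathcal E}$, uniformly in $L$. Consequently, for $\eta_0$ below a depth-independent threshold, each step from that ball has length at most one and satisfies

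$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac{\eta_0}2\|G^{(t)}\|^2. \tag{6}$$

*Proof of Lemma 4.1.* Put $\varrho=\|\Delta\|$. Consider the layers with $\ell-1\le L/(1+4\kappa^2\varrho)^2$. Their number $n\ge1$ satisfies $\sqrt{L/n}\le1+4\kappa^2\varrho$.

For each such layer, Cauchy–Schwarz gives $\kappa^2L^{-1}\sum_{j<\ell}|\Delta_j|\le1/4$. Hence $\|R_\ell^{\pm1}\|_2\le2\kappa$ by (5). Also $\|F_\ell\|_2\le\kappa+\varrho/\sqrt L$. Since $M=(BQ_\ell)F_\ell R_\ell A$,

$$|G_\ell|\ge\sigma_k(BQ_\ell)\,|M-Y|\,\sigma_d(R_\ell A)\ge\frac{\sigma_k(M)\,|M-Y|\,\sigma_{\min}(A)}{4\kappa^2(\kappa+\varrho/\sqrt L)\|A\|_2}.$$

Sum the squares over these layers and use $\sqrt{L/n}\,(\kappa+\varrho/\sqrt L)\le5\kappa^3(1+\varrho)$. □

*Proof of Theorem 4.2.* By transposition, assume $k\le d$. Put $\varrho_*=\gamma^{-2/c_0}$, and take $\eta_0$ small enough for (6) to hold on the ball of radius $\varrho_*$. Define

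$$\varrho_t=1+\eta_0\sum_{j<t}\|G^{(j)}\|,\qquad x_t=\sigma-\sqrt{2\mathcal E_t}.$$

Then $1+\|\Delta^{(t)}\|\le\varrho_t$, and $\sigma_k(M^{(t)})\ge x_t$ by Weyl's inequality.

We show by induction that $\varrho_t\le\varrho_*$ and $x_t\ge\gamma\sigma$. If $\mathcal E_t=0$, the iteration is stationary. Otherwise (6) and Lemma 4.1 give

$$x_{t+1}-x_t\ge\frac{\eta_0\|G^{(t)}\|^2}{2\sqrt{2\mathcal E_t}}\ge\frac{c_0}2\,x_t\,\frac{\varrho_{t+1}-\varrho_t}{\varrho_t}.$$

Since $c_0/2\le1$, Bernoulli's inequality yields $x_{t+1}/x_t\ge(\varrho_{t+1}/\varrho_t)^{c_0/2}$. Multiplying these inequalities gives $\varrho_{t+1}^{c_0/2}\le x_{t+1}/x_0\le1/\gamma$, which closes the induction.

It follows that $\mathcal E_{t+1}\le(1-\eta_0\mu)\mathcal E_t$ with $\mu=(c_0\gamma\sigma/\varrho_*)^2$. Summing $\eta_0|G_\ell^{(t)}|\le C\eta_0\sqrt{\mathcal E_t}$ gives $|\Delta_\ell^{(t)}|\le2C\sqrt{\mathcal E_0}/\mu$. □

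## B Geometry of Stalled Trajectories

### B.1 Proof of Lemma 5.1

The function $\bar G=R^\top GR^{-\top}$ is absolutely continuous and satisfies $|\bar G'|\le C|U||\bar G|$. Hence $\sup_s|G(s)|\le C(1+\|U\|)g$. This bounds $G(0)=P^\top E$ and $G(1)=EP^\top$. Since $A$ and $B^\top$ are injective, it also bounds

$$e:=|M^\top(M-Y)|+|(M-Y)M^\top|.$$

We claim that $\operatorname{dist}(M,\mathcal C)=O(e)$ for bounded $M$. Symmetry of $M^\top M$ gives $Y^\top M=M^\top Y+O(e)$. The pseudoinverse satisfies $YY^+=I$, so $M=(MY^+)^\top Y+O(e)$, and $MY^+$ is symmetric up to $O(e)$. Thus $M=JY+O(e)$ for a symmetric $J$.

Substituting in the two terms of $e$ gives $J^2-J=O(e)$ and $(J-I)YY^\top J=O(e)$. Subtracting the transpose of the second relation gives $[J,YY^\top]=O(e)$. Delete the blocks of $J$ between distinct eigenspaces of $YY^\top$, then round its eigenvalues to $0$ or $1$. Both changes are $O(e)$. This proves (3).

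For (4), write $M_*=JY$ and $V=M-M_*$. Then

$$(M-Y)M^\top=N+VV^\top,\qquad N=(M_*-Y)V^\top+VM_*^\top .$$

The $q$-dimensional space $\ker J$ is invariant under $N$, and the trace of $N$ on it is $\langle M_*-Y,V\rangle$.

The eigenvalues of any two $k\times k$ matrices $N,N'$ can be matched within distance $4(\|N\|_2+\|N'\|_2)^{1-1/k}\|N-N'\|_2^{1/k}$ (Bhatia, 1997, Section VIII.1). Hence some $q$ eigenvalues of $(M-Y)M^\top$ have sum $\langle M_*-Y,V\rangle+O(|V|^{1+1/k})$.

Each $G(s)$ is similar to $EP^\top$, whose nonzero eigenvalues are those of $(M-Y)M^\top$. Schur's inequality $\sum_i|\lambda_i|^2\le|G(s)|^2$ therefore bounds the modulus of this sum by $\sqrt q\,g$. The left side of (4) equals $\langle M_*-Y,V\rangle+\frac12|V|^2$, and (4) follows. □

### B.2 An upper bound on the length

The rest of this appendix proves Proposition 5.2. Replacing the background by $\Phi_{U_0}(\cdot,0)$ translates $\mathcal H$ by $U_0$ and preserves the Hölder condition. We may therefore assume $U_0=0$. Constants may depend on the trajectory, and $t$ is large. Put

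$$\varrho(t)=1+\int_0^tg,\qquad \tau=\log t.$$

Since $G=0$ implies $M=Y$, both $f$ and $g$ are positive. Also $\dot f=-g^2$.

We have $\varrho^2=O(t)$ and $\int_0^\infty g^2<\infty$, so $\liminf\varrho g=0$. By (3), $\mathcal E_\infty$ is the loss of a point of $\mathcal C$. Eventually $M$ stays a fixed distance from the components with other losses. Let $M_*(t)$ be a nearest point of $\mathcal C$ with loss $\mathcal E_\infty$, and let $q(t)\ge1$ be its corank. Lemma 5.1 gives

$$|M-M_*|\le C\varrho g,\qquad f\le\sqrt{q(t)}\,g+C(\varrho g)^{1+1/k}. \tag{7}$$

**First, $\varrho\le C\log(1/f)$.** This is clear if $\varrho$ is bounded. Otherwise use $\varrho$ as the clock, and put $u=f^{1/(k+1)}$ and $v=\varrho u$. Since $df/d\varrho=-g$, (7) gives $du/d\varrho\le-c\min(u,1/\varrho)$. As $u\to0$ and $\varrho\to\infty$, eventually

$$\frac{dv}{d\varrho}\le u-c\min(v,1)\le-\frac c2\min(v,1).$$

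Thus $v$ decays exponentially in $\varrho$, which proves the claim.

**Next, $f\le C_0/t$.** Put $a=1/(2k)$. Whenever $g<f$, the last term in (7) is $O(f^{1+a})$. Hence $f\le Cg$ at all large times, and $\dot f\le-cf^2$.

Call a time *marked* if $g(t)\le C_1/t$, where $C_1=\max(C_0,2\sqrt{C_0})$. Every late interval $[t,2t]$ contains a marked time, because $\int_t^{2t}g^2\le C_0/t$. Every late time with $g<f$ is marked.

Let $q$ be the upper limit of $q(t)$ over marked times. Then $f\le\sqrt q\,g+Cf^{1+a}$ at all large times. Therefore $\frac{d}{dt}(1/f)\ge1/q-Ct^{-a}$, and $f\le q/t+Ct^{-1-a}$. Integration by parts gives $\int_1^tt'g(t')^2\,dt'\le q\tau+C$. By Cauchy–Schwarz, $\varrho\le\sqrt q\,\tau+C$.

Define the accumulated gradient $\mathcal A_t(s)=\int_0^t|G_{t'}(s)|\,dt'$. Minkowski's inequality now gives

$$|U_t(s)|\le\mathcal A_t(s),\qquad \|\mathcal A_t\|\le\varrho\le\sqrt q\,\tau+C. \tag{8}$$

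### B.3 Smoothing the background

For large $n$, let $\bar R$ be the piecewise linear interpolant of $R$ with mesh $1/n$. Put $\Gamma=R\bar R^{-1}$ and $b=\bar R'\bar R^{-1}$. Then

$$\Gamma(0)=\Gamma(1)=I,\qquad |\Gamma-I|\le Cn^{-3/7},\qquad |b|\le Cn^{4/7}. \tag{9}$$

Differentiating $\bar R\Psi$ shows that

$$\Phi_U(s,s')=\Gamma(s)\,\widetilde\Phi(s,s')\,\Gamma(s')^{-1},$$

where $\widetilde\Phi$ is the propagator of the ordinary differential equation with generator

$$\widetilde U=b+\Gamma^{-1}U\Gamma. \tag{10}$$

### B.4 Rigidity, and proof of parts 1 and 2

Let $t$ be a late marked time with $q(t)=q$. By (7), $E$ has $q$ singular values bounded below. By (3), $|PE^\top|\le C\tau/t$. Hence

$$\sum_{i>m-q}\log\sigma_i\le-q\tau+C\log\tau. \tag{11}$$

Transport the span of the last $q$ right singular vectors of $P$ by $\Phi(s,0)$. Let $\Pi(s)$ be the orthogonal projection onto the resulting space, and put $\chi=\|U_t+\tau\Pi\|$.

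Use Section B.3 with $n=\lceil\tau^{0.7}\rceil$. Let $\widetilde\Pi$ be the orthogonal projection onto $\Gamma^{-1}\operatorname{ran}\Pi$. Differentiating the logarithm of the transported $q$-volume gives

$$\sum_{i>m-q}\log\sigma_i=\int_0^1\operatorname{tr}(\widetilde\Pi\widetilde U)=\int_0^1\operatorname{tr}(\Pi^\sharp U_t)+O(\tau^{0.4}),\qquad \Pi^\sharp=\Gamma\widetilde\Pi\Gamma^{-1}.$$

The matrix $\Pi^\sharp$ is a projection onto $\operatorname{ran}\Pi$, so $(\Pi^\sharp-\Pi)\Pi=0$. By (9), $|\Pi^\sharp-\Pi|\le C\tau^{-0.3}$. It follows that

$$\Big|\int\operatorname{tr}\big((\Pi^\sharp-\Pi)U_t\big)\Big|=\Big|\int\operatorname{tr}\big((\Pi^\sharp-\Pi)(U_t+\tau\Pi)\big)\Big|\le C\tau^{-0.3}\chi .$$

Together with (11), this gives $\langle U_t,\Pi\rangle\le-q\tau+C\tau^{0.4}+C\tau^{-0.3}\chi$. Expanding $\chi^2$ and using (8) gives $\chi^2\le C\tau^{1.4}+C\tau^{0.7}\chi$. Thus $\chi\le C\tau^{0.7}$, and

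$$\langle U_t,\Pi\rangle\le-q\tau+C\tau^{0.4}. \tag{12}$$

Since $\sqrt q\int\mathcal A_t\ge-\langle U_t,\Pi\rangle$, the estimates (8) and (12) imply

$$\|U_t+\tau\Pi\|^2+\|\mathcal A_t-\sqrt q\,\tau\|^2\le C\tau^{1.4}. \tag{13}$$

Call this marked time $t_0$. The length of the trajectory over $[t_0,8t_0]$ is at most $\sqrt{7t_0f(t_0)}\le C$. Hence (12) and (13) hold throughout that interval, with the same $\Pi$.

For $t$ in this interval, apply Section B.3 with $n=\lceil\tau\rceil$. On the unit ball about $U_t$, the generator (10) equals $-\tau\Pi$ up to an $L^1$ error $O(\tau^{0.7})$. The logarithmic growth rate of a $j$-volume is at most the sum of the $j$ largest eigenvalues of the symmetric part of the generator. Taking $j=1$ and $j=m-q+1$ proves part 2 on this interval.

By (2), the Hessian there has norm at most some $\Lambda$ with $1\le\Lambda\le t_0^{o(1)}$. Thus $|\dot g|\le\Lambda g$. For $t\in[t_0,4t_0]$,

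$$g(t)^2\le C\Lambda\int_t^{t+1/\Lambda}g^2\le C\Lambda f(t)\le t^{-1+o(1)}.$$

By (7) and continuity, $M$ stays near a single component of $\mathcal C$ on $[t_0,4t_0]$. The interval $[2t_0,4t_0]$ therefore contains another marked time of corank $q$.

Repeat the argument from that time. The constants do not accumulate, because (11) is derived afresh at each marked time. This proves (13) and parts 1 and 2 for all large $t$.

### B.5 Approximate conservation, and proof of part 3

Estimate (13) alone would allow $\Pi(s)$ to turn abruptly, which could destroy another singular value. We exclude this using the imbalance.

Fix a large $t$, write $\mathcal A=\mathcal A_t$, and use Section B.3 with $n=\lceil\tau\rceil$. For $t'\le t$, define

$$\widetilde G_{t'}=\Gamma^\top G_{t'}\Gamma^{-\top},\qquad \widehat U_{t'}=-\int_0^{t'}\widetilde G_{t''}\,dt'' .$$

Then $\partial_s\widetilde G=-[\widetilde U^\top,\widetilde G]$. By (9),

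$$|\widehat U_{t'}-U_{t'}|+|\widehat U_{t'}-\widetilde U_{t'}|\le e(s):=C\tau^{-3/7}\big(\tau+\mathcal A(s)\big).$$

Define $D$ by $2D=\partial_s(\widehat U+\widehat U^\top)+[\widehat U^\top,\widehat U]$. It vanishes at $t'=0$. Its derivative in $t'$ is the symmetric part of

$$-\partial_s\widetilde G-[\widehat U^\top,\widetilde G]=[(\widetilde U-\widehat U)^\top,\widetilde G].$$

At time $t$, we therefore have

$$|D|\le Ce\mathcal A\le C\tau^{-3/7}\big(\tau^2+(\mathcal A-\sqrt q\,\tau)^2\big). \tag{14}$$

Let $\Omega$ be the skew part of $\widehat U_t$. Solve $Q'=\Omega Q$ with $Q(0)=I$, and put $S=Q^\top(\widehat U_t-\Omega)Q$. Then $Q$ is orthogonal, $S$ is symmetric, and $S'=Q^\top DQ$. The generator of $Q(s)^\top\widetilde\Phi(s,0)$ differs from $S$ by at most $e$.

Consider any interval of length $\tau^{-0.58}$. By (13) and (14), the variation of $S$ on it is at most

$$C\tau^{-3/7}(\tau^{1.42}+\tau^{1.4})=o(\tau).$$

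Also $\|\widehat U_t+\tau\Pi\|\le C\tau^{0.7}$, so the interval contains a point where $|\widehat U_t+\tau\Pi|\le C\tau^{0.99}$. Thus, on the whole interval, $-S/\tau$ is within $o(1)$ of one orthogonal projection of rank $q$.

Choose such a projection $\Pi_j$ for the $j$-th mesh cell. Then $\Pi_{j+1}-\Pi_j=o(1)$. By (13), the integral of $e$ over a cell is at most $C\tau^{-3/7}(1+\tau^{0.2})=o(1)$. In the rotating frame, the propagator across cell $j$ is therefore $\exp(-\Pi_j)+o(1)$, uniformly in $j$.

Suppose $|\Pi_jx|\le|(I-\Pi_j)x|$, and let $y$ be the image of $x$ across this cell. Then

$$|\Pi_{j+1}y|\le\tfrac12|(I-\Pi_j)x|,\qquad |(I-\Pi_{j+1})y|\ge(1-o(1))\,|(I-\Pi_j)x|,$$

where $\Pi_{n+1}:=\Pi_n$. So $y$ satisfies the same cone condition for the next cell. Iterating over all $\lceil\tau\rceil$ cells gives $|Px|\ge\exp(-o(\tau))|x|$ on the $(m-q)$-dimensional space $\ker\Pi_1$. This proves part 3. □

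## C Instability and Almost-Sure Convergence

### C.1 Proof of Proposition 5.3

By (2) and Proposition 5.2, the first three derivatives of $P$ and $\mathcal E$ are at most $t^{o(1)}$ on the unit ball about $U_t$.

Consider any point within distance $t^{-0.1}$ of $U_t$. Weyl's inequality and Proposition 5.2 give

$$t^{-o(1)}\le\sigma_{m-q}\le\sigma_1\le t^{o(1)},\qquad \sigma_{m-q+1}\le t^{-1+o(1)}. \tag{15}$$

A nearest point $M_*=JY$ of $\mathcal C$ has corank $q$ and loss $\mathcal E_\infty$. Put $E_*=B^\top(M_*-Y)A^\top$. By (3),

$$|M-M_*|+|P^\top E_*|+|E_*P^\top|\le t^{o(1)}g. \tag{16}$$

**Negative curvature.** At $U_t$, (16) gives $|(I-J)BP|\le t^{-1/2+o(1)}$. The matrix $JBP$ has rank $k-q<m-q$. It therefore annihilates a unit vector $x$ in the span of the first $m-q$ right singular vectors of $P$. This vector satisfies

$$|BPx|\le t^{-1/2+o(1)},\qquad |Px|\ge t^{-o(1)}.$$

Choose unit vectors $u,v$ with $u^\top Ev=\|E\|_2\ge c$. Put

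$$a=t^{-0.001},\qquad X_0=xv^\top,\qquad X_1=-a\,u(Px)^\top/|Px| .$$

The second derivative of the loss along $h\mapsto e^{hX_1}Pe^{hX_0}$, at $h=0$, is

$$|B(X_1P+PX_0)A|^2+2\langle E,X_1PX_0\rangle+\langle EP^\top,X_1^2\rangle+\langle P^\top E,X_0^2\rangle .$$

This is at most $t^{o(1)}a^2-t^{-o(1)}a+t^{-1/2+o(1)}\le-t^{-0.002}$.

To lift this curve to $\mathcal H$, set

$$\gamma_h(s)=\exp\!\big(hsR(1)^{-1}X_1R(1)-h(1-s)X_0\big),$$

$$U^h=R\big(\gamma_hR^{-1}U_tR\,\gamma_h^{-1}+\gamma_h'\gamma_h^{-1}\big)R^{-1}.$$

This replaces $\Psi(s)$ by $\gamma_h(s)\Psi(s)\gamma_h(0)^{-1}$, so $P(U^h)=e^{hX_1}Pe^{hX_0}$. The first two derivatives of $U^h$ at $h=0$ have norm $O(\log t)$. In the chain rule, the term $\langle G,\partial_h^2U^h\rangle$ is thus at most $t^{-1/2+o(1)}$ in size. Hence the Hessian has spectrum below $-t^{-0.01}$.

**The gap.** Since $\langle M_*-Y,M_*\rangle=0$,

$$f=\langle E_*,P\rangle+\tfrac12|M-M_*|^2 .$$

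Write $P=\sum_i\sigma_iu_iv_i^\top$. The pseudoinverse $E_*^+$ is bounded on $\mathcal C$, so (16) gives

$$|u_i^\top E_*v_i|\le C|E_*^\top u_i|\,|E_*v_i|\le t^{o(1)}g^2/\sigma_i^2 .$$

Use this for $i\le m-q$, and use (15) for the other indices. Throughout the ball of radius $t^{-0.1}$, we obtain

$$|f|\le t^{o(1)}g^2+t^{-1+o(1)}. \tag{17}$$

Suppose that $-\lambda$ is in the spectrum of $H=\nabla^2\mathcal E(U_t)$, with $t^{-0.03}\le\lambda\le t^{-0.01}$. Choose a unit vector $w$ with $\|Hw+\lambda w\|\le1/t$, and put $h=t^{-0.1}$. At $U_t+hw$, Taylor's theorem gives

$$f=-\tfrac12\lambda h^2+O(t^{-0.3+o(1)}),\qquad g\le\lambda h+t^{-0.2+o(1)}\le2\lambda h .$$

Since $\lambda h^2\ge t^{-0.23}$, we have $|f|\ge\lambda h^2/3$. The right side of (17) is $o(\lambda h^2)$, a contradiction. □

### C.2 Proof of Theorem 5.4

For a large integer $T$, let $\mathcal S_T$ be the set of initial points whose trajectories have the following properties for all $t\ge T$:

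- $g\le t^{-0.45}$;
- $\|D^3\mathcal E\|\le t^{0.01}$ on the unit ball about $U_t$;
- both conclusions of Proposition 5.3 hold.

Every stalled initial point belongs to $\mathcal S_T$ for all large $T$. It suffices to show that each such set has probability zero.

**A cone condition.** Take two distinct trajectories $U_t,U'_t$ starting in $\mathcal S_T$. Put

$$w=U'_t-U_t,\qquad \bar H=\int_0^1\nabla^2\mathcal E(U_t+aw)\,da,\qquad \omega=-\frac{\langle w,\bar Hw\rangle}{\|w\|^2}.$$

Then $\dot w=-\bar Hw$. With $\hat w=w/\|w\|$,

$$\frac d{dt}\log\|w\|=\omega,\qquad \dot\omega=2\big(\|\bar H\hat w\|^2-\omega^2\big)-\langle\hat w,\dot{\bar H}\hat w\rangle. \tag{18}$$

We claim that $\omega(T)\le T^{-0.02}$.

Whenever $\omega\ge t^{-0.02}$, the bound $\|\bar Hw\|\le2t^{-0.45}$ gives $\|w\|\le2t^{-0.43}$. Consequently $\|\bar H-\nabla^2\mathcal E(U_t)\|$ and $\|\dot{\bar H}\|$ are at most $t^{-0.4}$. The spectrum of $-\bar H$ then avoids the interval

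$$[a_1,a_2]=[2t^{-0.03},\tfrac12t^{-0.01}].$$

Hence $(\bar H+a_1)(\bar H+a_2)\succeq0$, which gives

$$\|\bar H\hat w\|^2-\omega^2\ge(a_2-\omega)(\omega-a_1).$$

At $\omega=t^{-0.02}$, the right side is at least $t^{-0.03}/4$. Thus $\dot\omega>0$ there, by (18).

If $\omega(T)>T^{-0.02}$, it follows that $\omega>t^{-0.02}$ for all later times. Then $\|w\|$ is increasing and bounded by $2t^{-0.43}$, which is impossible. This proves the claim.

**The cone condition defines a null set.** Let $\varphi$ be the time-$T$ flow map. For initial points $U,U'$, put $w=\varphi(U')-\varphi(U)$ and

$$\mathcal V(U,U')=-\big\langle w,G(\varphi(U'))-G(\varphi(U))\big\rangle-T^{-0.02}\|w\|^2 .$$

By the claim and continuity, $\mathcal V\le0$ on $\overline{\mathcal S_T}\times\overline{\mathcal S_T}$. Also

$$\mathcal V(U,U+hz)=h^2\mathcal Q_U(z)+o(h^2),$$

where $\mathcal Q_U$ is the quadratic form of $-\nabla^2\mathcal E(\varphi(U))-T^{-0.02}$ composed with $D\varphi(U)$. It depends continuously on $U$.

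The derivative $D\varphi(U)$ is invertible. Hence, for $U\in\mathcal S_T$, the form $\mathcal Q_U$ is positive on a nonempty open set. That set contains a finite cosine sum $z$ with rational matrix coefficients. So $\mathcal S_T$ is covered by countably many Borel sets

$$\{U\in\overline{\mathcal S_T}:\mathcal Q_U(z)>0\}.$$

Each of these meets every line parallel to $z$ only in isolated points, hence in a countable set. We can write $\Xi=\zeta z+\Xi^\perp$, with $\zeta$ a nondegenerate scalar Gaussian independent of $\Xi^\perp$. Conditioning on $\Xi^\perp$ shows that each set has probability zero. □

## D Proof of the Global Linear-Convergence Theorem

### D.1 From the flow to finite depth

Call a background $R$ *good* if the flow started at $U=0$ has $\mathcal E\to0$. The flow started at a general $U$ has $\mathcal E\to0$ exactly when $\Phi_U(\cdot,0)$ is good. Goodness is a Borel property, because the loss at a fixed time depends continuously on the path.

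Identify $(\Delta_\ell)$ with a step function on $[0,1]$. Suppose that

$$\max_\ell\big|F^{(0)}_\ell\cdots F^{(0)}_1-R(\ell/L)\big|\le\epsilon. \tag{19}$$

The product in (5) is then a perturbed Euler scheme for $\Psi'=R^{-1}\Delta R\,\Psi$. Gronwall's inequality gives

$$(F_\ell\cdots F_1)^{\pm1}=\Phi_\Delta(s,0)^{\pm1}+o(1)\qquad\text{for }|s-\ell/L|\le1/L, \tag{20}$$

as $\epsilon\to0$ and $L\to\infty$, uniformly for $\Delta$ in bounded subsets of $L^\infty$.

**Lemma D.1.** *For each good background there are $\epsilon>0$ and $K$ such that every initialization of depth $L\ge K$ satisfying* (19) *is $K$-trainable.*

*Proof.* Choose a time $T$ at which the flow has $|M-Y|\le\sigma/4$. The map $U\mapsto G(U)$ is Lipschitz on bounded subsets of $L^\infty$. By (20), the discrete gradient differs from it by $o(1)$ on those sets.

Thus GD is a perturbed Euler scheme for the flow. As $\epsilon$, $1/L$ and $\eta_0$ tend to zero, Gronwall's inequality gives

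$$\|\Delta^{(t)}-U_{\eta_0t}\|_\infty=o(1)\qquad\text{for }t\le t_1:=\lceil T/\eta_0\rceil .$$

When these three parameters are small enough, the iterates up to $t_1$ have bounded $|\Delta_\ell|$ and are $\kappa$-conditioned for a fixed $\kappa$. At step $t_1$, they satisfy $|M-Y|\le\sigma/2$.

Up to that step, $|G_\ell|\ge\kappa^{-2}\sigma_{\min}(A)\sigma_{\min}(B)\sqrt{2\mathcal E}$, so (6) gives a uniform linear rate. From that step on, apply Theorem 4.2 with $\gamma=1/2$. □

### D.2 Proof of Theorem 6.1

Suppose that the theorem fails for one of the two models. Then, for each integer $n$, there are a depth $L_n\ge n$ and a center in the basin for which the conclusion with $K=n$ fails with probability greater than $\delta$.

**Compactness of the centers.** The step functions with values $L_nZ_\ell$ have total variation at most $\theta$ in operator norm. The averages of their largest and smallest eigenvalues are $r_+$ and $r_-$. Their operator norms are therefore at most $\max(\rho_-,\rho_+)+\theta$.

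By Helly's selection theorem, we may pass to a subsequence along which they converge boundedly and in $L^2$ to some $U$. We may also assume that $C_{L_n}\to C_\infty\in O(m)$.

Change coordinates by $C_\ell$ at each hidden node and by $C_\infty$ at the output. This commutes with GD and preserves the basin coordinates and the law of $(N_\ell)$. The readout becomes the fixed matrix $BC_\infty$. Apart from a factor $C_\infty^\top C_{L_n}\to I$ on the last layer, the initial factors become

$$e^{Z_\ell}+\frac{\varepsilon}{L_n}\Xi(\ell/L_n)\qquad\text{or}\qquad e^{Z_\ell}+\frac{\varepsilon}{\sqrt{L_n}}N_\ell .$$

**Model (S).** By (20), the partial products converge uniformly to $\Phi_{U+\varepsilon\Xi}(\cdot,0)$ over the constant background $I$. This path is almost surely good by Theorem 5.4.

**Model (G).** Realize $N_\ell/\sqrt{L_n}$ as the increments of one matrix Brownian motion $W$. Let $R$ solve the Itô equation $dR=\varepsilon\,dW\,R$ with $R(0)=I$. Almost surely, $R$ is invertible and Hölder continuous of every order below $1/2$, so it is a background.

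For equations with globally Lipschitz coefficients, the maximal grid error of the Euler–Maruyama scheme tends to zero in mean square (Kloeden and Platen, 1992, Chapter 10). Along a further subsequence, the partial products of $I+\varepsilon N_\ell/\sqrt{L_n}$ therefore converge uniformly to $R$, almost surely. By (20), the initial partial products converge uniformly to $\Phi_U(\cdot,0)$ over this background.

Theorem 5.4 and Fubini's theorem provide a deterministic $\xi\in\mathcal H$ such that $\Phi_{U+\varepsilon\xi}(\cdot,0)$ is good for almost every $W$. This path solves

$$d\Phi=U\Phi\,ds+\varepsilon\,(dW+\xi\,ds)\,\Phi .$$

By the Cameron–Martin theorem, $W+\int_0^\cdot\xi$ and $W$ have equivalent laws. Hence $\Phi_U(\cdot,0)$ is also almost surely good.

In both models, Lemma D.1 now gives an almost surely finite $K_0$ such that the $n$-th initialization is $K_0$-trainable for all large $n$.

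**Basin invariance under (S).** Fix such a realization and write $L=L_n$. The constants below may depend on the realization, but not on $n$, $t$ or $\eta_0\le1/K_0$.

By (1), all singular values of all factors are $1+O(1/L)$. Hence $|r_\pm|\le C$.

Let $D_\ell=F_{\ell+1}^\top F_{\ell+1}-F_\ell F_\ell^\top$. Since $LZ_\ell+\varepsilon\Xi(\ell/L)$ has bounded size and bounded total variation, $\sum_\ell|D_\ell^{(0)}|\le C/L$. The identity $G_\ell F_\ell^\top=F_{\ell+1}^\top G_{\ell+1}$ gives the standard cancellation (Arora et al., 2019; Anonymous, 2026)

$$D_\ell^{(t+1)}-D_\ell^{(t)}=\frac{\eta_0^2}{L^2}\big(G_{\ell+1}^\top G_{\ell+1}-G_\ell G_\ell^\top\big).$$

We have $|G_\ell|^2\le C\mathcal E_t$ and $\eta_0\sum_t\mathcal E_t\le K_0\mathcal E_0$. Thus $\sum_\ell|D_\ell^{(t)}|\le C/L$ for all $t$.

In the polar gauge of $F^{(t)}$, the difference $Z_{\ell+1}-Z_\ell$ is orthogonally conjugate to

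$$\tfrac12\big(\log(F_{\ell+1}^\top F_{\ell+1})-\log(F_\ell F_\ell^\top)\big).$$

The matrix logarithm is Lipschitz near $I$, so $\Theta_{\rm sh}(F^{(t)})\le CL\sum_\ell|D_\ell^{(t)}|\le C$.

**Conclusion.** Almost surely, the conclusion of the theorem with $K=n$ holds for all large $n$ along the subsequence. By bounded convergence, its failure probability tends to zero. This contradicts the lower bound $\delta$. □
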